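\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\Fp}{\mathbb{F}_p}
\DeclareMathOperator{\ord}{ord}
\allowdisplaybreaks

\title{The critical rank for counting tensor rank decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obster and Sasakura expressed the average volume of the rank-$R$ decompositions near a unit tensor through a hypergeometric function, assuming that a partition function $G_R$ is finite. We remove this assumption. For every rank and every exponent $w$ of the measure, the regularised volume divided by the regularised partition function converges to their function, with $wR$ replaced by an exponent $s\le wR$. We then find the largest rank $R_c$ at which $G_R$ is finite. For symmetric tensors of degree $K$ in dimension $N$ we do this for all $w$ if $K=2$ or $3$, and in higher degree if $w\le N/K$ or $N/w$ is an integer. For non-symmetric tensors we treat $w=1$. In particular, the matrix model of the canonical tensor model converges without regulator exactly when $R\le (N^2+N+2)/2$, and the conjectured value of $R_c$ has to be corrected.
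\end{abstract}

\section{Introduction}
In the canonical tensor model (CTM), a real symmetric tensor of degree three can be read as a space whose points are the terms of a tensor rank decomposition~\cite{KOS}. Decompositions are found only approximately, so it matters how many of them lie near one tensor. Obster and Sasakura~\cite{OS} measured this by the volume $\mathcal Z_R(\Delta)$ of the decompositions with $R$ terms within square distance $\Delta$ of a unit tensor, averaged over that tensor.

Their main result is a closed formula for $\mathcal Z_R(\Delta)$, valid when a partition function $G_R$ is finite. They proved finiteness for $R=1$. From Monte Carlo data they conjectured that in most cases it holds up to $R_c=N_Q/w$, where $N_Q$ is the dimension of the tensor space and $w$ is a parameter of the measure. For degree $K=3$, dimension $N$ and $w=N/3$, the quantity $G_R$ is the partition function of the matrix model of~\cite{LS,ST,OSphases}. Its convergence was shown for $R=2$ in~\cite{ST}, and was studied perturbatively and numerically for larger $R$. Two questions remain:
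\begin{itemize}
\item For which ranks does the formula hold?
\item What replaces it at the other ranks?
\end{itemize}

Proposition~\ref{p:formula} answers the second question. After division by the regularised partition function, the formula holds at every rank, with $wR$ replaced by an exponent $s$. Proposition~\ref{p:sym} answers the first question for symmetric tensors, and computes $s$, for all $w$ if $K\le3$ and for $w\le N/K$ in any degree. It also gives $R_c$ whenever $N/w$ is an integer. For the two measures examined in~\cite{OS}, and all $N,K\ge2$, the outcome is
\begin{equation}\label{e:summary}
R_c=\begin{cases}
\binom{N+K-1}{N}-N, & w=N/K,\\[2pt]
N_Q-1, & w=1,\ K<N,\\[2pt]
\binom{2N-1}{N}-N, & w=1,\ K\ge N.
\end{cases}
\end{equation}
For generic (non-symmetric) tensors and $w=1$, proposition~\ref{p:gen} gives $R_c=N_Q-1$.

Related quantities occur in other fields. The number $s/2$ is a learning coefficient in the sense of Watanabe~\cite{Wat}. Such coefficients were computed for products of two matrices in~\cite{AW}, and bounded from above for tensor decompositions in~\cite{YW}. For $N=3$, the collisions of points that cause our divergences are close to the singularities studied by Scala~\cite{Sca}. The rank $\binom{N+K-1}{N}+N-1$, at which our exponent $\kappa_R$ saturates, appears in Tarry's problem. It was shown to be the convergence exponent of that problem for $N=2$ in~\cite{ACK}, for $K=2$ in~\cite{Moc} and for $N=3$ in~\cite{BGZZ}, and to be a lower bound for it in general in~\cite{BS}. The critical rank of the CTM lies below this value.

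Our divergence proof uses sheared boxes, as in~\cite{BGZZ,BS}. The convergence proof borrows the broad--narrow decomposition of Bourgain and Guth~\cite{BG}, the hyperplane induction known as the Horace method~\cite{AH}, and the description of singularities by arcs due to Musta\c{t}\u{a} and to Ein, Lazarsfeld and Musta\c{t}\u{a}~\cite{ELM}.

Section~\ref{s:def} fixes the notation, and section~\ref{s:formula} derives the volume formula. Section~\ref{s:crit} determines the critical rank, using an estimate proved in section~\ref{s:count}. We compare with the earlier numerical results in section~\ref{s:num} and conclude in section~\ref{s:end}. A lemma on cubic forms is proved in appendix~\ref{a:cubic}. The standard results (F1)--(F5) that we quote are stated in appendix~\ref{a:facts}.

\section{Regularised volumes in the space of decompositions}\label{s:def}
Throughout, $N,K\ge2$ and $w>0$. As in~\cite{OS}, a symmetric decomposition consists of weights $\lambda_i\in\mathbb R$ and vectors $\phi^i$ on the hemisphere $S^{N-1}_+$, with
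\[
\Phi=\sum_{i=1}^R\lambda_i(\phi^i)^{\otimes K},\qquad
{\rm d}\Phi_w=\prod_{i=1}^R|\lambda_i|^{w-1}\dd\lambda_i\dd\phi^i,\qquad
N_Q=\binom{N+K-1}{K}.
\]
In the generic case each term has $K$ independent unit vectors, and $N_Q=N^K$. With $\langle\,\cdot\,\rangle_Q$ the mean over unit tensors, put
\begin{align*}
\mathcal Z_R(\Delta;\epsilon)&=\int{\rm d}\Phi_w\,\e^{-\epsilon|\lambda|^2}\,\big\langle\Theta(\Delta-\|Q-\Phi\|^2)\big\rangle_Q,\\
\mathcal C_R(\Delta;\epsilon)&=\int{\rm d}\Phi_w\,\e^{-\epsilon|\lambda|^2}\,\Theta(\Delta-\|\Phi\|^2),\\
G_R(\epsilon)&=\int{\rm d}\Phi_w\,\e^{-\epsilon|\lambda|^2-\|\Phi\|^2},\qquad G_R=\lim_{\epsilon\to0^+}G_R(\epsilon).
\end{align*}
Clearly $G_1<\infty$. Restricting to $|\lambda_{R+1}|\le1$ shows that $G_{R+1}<\infty$ implies $G_R<\infty$. Hence $G_R$ is finite exactly up to a \emph{critical rank} $R_c$.

Let $V(u)$ be the ${\rm d}\Phi_w$-volume of $\{|\lambda|\le1,\ \|\Phi\|^2\le u\}$. By (F5) there are $c,s>0$ and an integer $\nu\ge0$ with
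\begin{equation}\label{e:V}
V(u)\sim c\,u^{s/2}|\log u|^\nu\qquad(u\to0^+).
\end{equation}
This defines $s$. Integrating over the overall scale of $\lambda$ shows that
\begin{equation}\label{e:zeta}
G_R<\infty\iff\zeta(wR)<\infty,\qquad s=\min\big(wR,\ \sup\{z:\zeta(z)<\infty\}\big),
\end{equation}
where $\zeta(z)=\int_{1/2\le|\lambda|\le1}{\rm d}\Phi_w\,\|\Phi\|^{-z}$.

In the symmetric case we use vectors $\rho^i\in\mathbb R^N$ along $\phi^i$, with $|\rho^i|^K=|\lambda_i|$. Up to a constant and a sum over the signs,
\begin{equation}\label{e:rho}
\Phi=\sum_i\pm(\rho^i)^{\otimes K},\qquad {\rm d}\Phi_w=\prod_i|\rho^i|^{wK-N}\dd\rho^i .
\end{equation}

\section{Derivation of the volume formula at arbitrary rank}\label{s:formula}
\begin{proposition}\label{p:formula}
For symmetric or generic tensors, any $R\ge1$ and any $w,\Delta>0$, we have $G_R(\epsilon)\sim c'\epsilon^{-(wR-s)/2}|\log\epsilon|^\nu$ with $c'>0$, and
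\begin{equation}\label{e:main}
\lim_{\epsilon\to0^+}\frac{\mathcal Z_R(\Delta;\epsilon)}{G_R(\epsilon)}
=\frac{2}{\Gamma[\frac s2]}\begin{cases}
\frac1{N_Q}\Delta^{\frac{N_Q}2}\,{}_2F_1\big(1-\frac s2,\frac{N_Q-s}2,1+\frac{N_Q}2,\Delta\big),&\Delta\le1,\\[3pt]
\frac1s\,\Delta^{\frac s2}\,{}_2F_1\big(-\frac s2,\frac{N_Q-s}2,\frac{N_Q}2,\frac1\Delta\big),&\Delta\ge1.
\end{cases}
\end{equation}
Moreover $\mathcal C_R(\Delta;\epsilon)/G_R(\epsilon)\to\Delta^{s/2}/\Gamma[1+\frac s2]$.
\end{proposition}
If $G_R$ is finite then $s=wR$, and \eqref{e:main} is proposition~2 of~\cite{OS}.

\begin{proof}
{\bf Step one}: The distribution of $\|\Phi\|^2$.\\
Writing the regulator as a superposition of sharp cutoffs and rescaling $\lambda$ gives
\[
\mathcal C_R(\Delta;\epsilon)=\int_0^\infty\e^{-y}(y/\epsilon)^{wR/2}\,V(\epsilon\Delta/y)\dd y .
\]
Also $G_R(\epsilon)=\int_0^\infty\e^{-\Delta}\mathcal C_R(\Delta;\epsilon)\dd\Delta$. By \eqref{e:V}, $V(\epsilon x)/V(\epsilon)\to x^{s/2}$. As $V$ is bounded and increasing, this ratio is at most $C(1+x^{(s+1)/2})$ for all $x>0$ and small $\epsilon$. Since $s\le wR$, dominated convergence applies to both integrals. With $a(\epsilon)=\Gamma[1+\frac{wR-s}2]\,\epsilon^{-wR/2}V(\epsilon)$, it gives
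\[
\mathcal C_R(\Delta;\epsilon)\sim a(\epsilon)\Delta^{s/2},\qquad G_R(\epsilon)\sim a(\epsilon)\,\Gamma[1+\tfrac s2].
\]

{\bf Step two}: The average over $Q$.\\
The mean $\langle\Theta(\Delta-\|Q-\Phi\|^2)\rangle_Q$ is a bounded, compactly supported function $h(u)$ of $u=\|\Phi\|^2$, continuous for $u>0$. By step one, the limit in \eqref{e:main} is $\Gamma[\frac s2]^{-1}\int h(u)u^{s/2-1}\dd u$. The last integral is a constant times the integral of $\|X\|^{s-N_Q}$ over the ball $\|X-Q\|^2\le\Delta$. In polar coordinates about $Q$ it becomes $\int_0^\Delta u^{N_Q/2-1}M(u)\dd u$, where $M(u)$ is the mean of $\|Q+\sqrt u\,\omega\|^{s-N_Q}$ over unit tensors $\omega$. This classical spherical mean is
\[
M(u)={}_2F_1\big(1-\tfrac s2,\tfrac{N_Q-s}2,\tfrac{N_Q}2,u\big)\quad(u<1),\qquad M(u)=u^{\frac{s-N_Q}2}M(1/u).
\]
Termwise integration gives the first line of \eqref{e:main}, and the second up to an additive constant. That constant is zero, because by Gauss's summation formula both expressions after the brace equal $\Gamma[\frac{N_Q}2]\Gamma[s]/(\Gamma[1+\frac s2]\Gamma[\frac{N_Q+s}2])$ at $\Delta=1$.
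\end{proof}

\section{Convergence and the critical rank}\label{s:crit}
We begin with symmetric tensors. Write $x_+=\max(x,0)$ and
\[
n=N-1,\qquad R_0=\frac{KN_Q}{N}=\binom{N+K-1}{N},\qquad R_*=R_0-n .
\]
Pascal's rule gives
\begin{equation}\label{e:pascal}
R_*(N,K)=R_*(N,K-1)+R_0(N-1,K).
\end{equation}
For $R\ge R_*$ define
\begin{equation}\label{e:high}
\kappa_R=N_Q-\frac1K\sum_{j=1}^n(R_*+2j-R)_+ .
\end{equation}
For $K=3$ and $2\le R\le R_*$ define
\begin{equation}\label{e:low}
\kappa_R=\binom{N+1}2+\sum_{j=1}^n\min\Big(\frac{R-2-2j}2,\frac{R-2-2j}3\Big).
\end{equation}
Both expressions give $\kappa_{R_*}=NR_*/K$. Since $R_*=2$ when $K=2$, we have defined $\kappa_R$ for all $R\ge2$ in degrees two and three.

\begin{proposition}\label{p:sym}
For symmetric tensors the following hold.
\begin{enumerate}
\item[(a)] Let $R\ge R_*$, or let $K=3$ and $R\ge2$. For every $w>0$, $G_R$ is finite if and only if $wR<\kappa_R$, and $s=\min(wR,\kappa_R)$.
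\item[(b)] If $R<R_*$ and $w\le N/K$, then $G_R$ is finite, so that $s=wR$.
\item[(c)] If $w=N/d$ for an integer $2\le d\le K$, then $R_c=\binom{N+d-1}{N}-N$. If $w\ge N/2$, then $R_c=1$.
\end{enumerate}
\end{proposition}

The divergences come from configurations in which all vectors lie in one thin box. Number the coordinates $\rho_0,\dots,\rho_n$, and let $\alpha$ run over the exponents of the monomials of degree $K$. For $b=(b_0\le\dots\le b_n)$ put
\begin{gather*}
|b|=\sum_jb_j,\qquad \mu(b)=\sum_{i<j}(b_j-b_i)=\sum_j(2j-n)b_j,\\
\mathcal E(b)=R|b|-\mu(b)+\sum_\alpha(1-b\cdot\alpha)_+ .
\end{gather*}
Since $\sum_\alpha b\cdot\alpha=R_0|b|$, for $b_0=0$ we have
\begin{equation}\label{e:E}
\mathcal E(b)=N_Q+\sum_{j=1}^n(R-R_*-2j)b_j+\sum_\alpha(b\cdot\alpha-1)_+ .
\end{equation}
A form is \emph{singular} at a point if its gradient vanishes there.

\begin{lemma}\label{l:div}
Let $1\le k\le\min(N,R/2)$, let $b_0=0$, and let the $b_j$ with $j\ge k$ be equal. Let $U_b$ be the span of the monomials with $b\cdot\alpha<1$. If no non-zero element of $U_b$ is singular at $\lfloor R/2\rfloor$ general points, then $\zeta(z)=\infty$ for all $z\ge\mathcal E(b)$.
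\end{lemma}
\begin{proof}
Take $\lfloor R/2\rfloor$ general real points $x^0,x^1,\dots$. The substitutions $\rho_j\to\rho_j+c\rho_i$ with $i<j$ preserve $U_b$. So we may assume that all $x^i_0\neq0$, and that for $i<k$ we have $x^i_i\ne0$ and $x^i_j=0$ when $j>i$. Use each point twice in \eqref{e:rho}, with opposite signs. If $R$ is odd, replace one negative copy $x$ by two copies of $2^{-1/K}x$. This configuration has $\Phi=0$.

Let $y$ vary near it, keeping the conditions $y^i_j=0$ $(j>i)$ on the first $k$ positive copies. The components $\Phi_\alpha(y)$ with $b\cdot\alpha<1$ have independent differentials, already in the negative copies. So the set where they satisfy $|\Phi_\alpha(y)|\le\delta^{1-b\cdot\alpha}$ has volume at least $c\,\delta^{\sum(1-b\cdot\alpha)_+}$.

Now put $\rho^i=u\,{\rm diag}(\delta^{b_j})\,y^i$. Here $u$ is lower unitriangular, with entries in $[-1,1]$ below the diagonal of its first $k$ columns and zeros below the rest of the diagonal. The map $(u,y)\mapsto\rho$ is injective, by uniqueness of the LU factorisation. Each $u_{ji}$ replaces a coordinate of scale $\delta^{b_j}$ by one of scale $\delta^{b_i}$, so the Jacobian is comparable to $\delta^{R|b|-\mu(b)}$. We obtain a set of volume at least $c\,\delta^{\mathcal E(b)}$ on which $\|\Phi\|\le C\delta$ and every $|\rho^i|$ is comparable to $1$. The integral of $\|\Phi\|^{-z}$ over this set does not tend to zero with $\delta$, so $\zeta(z)=\infty$.
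\end{proof}

The converse estimate is proved in section~\ref{s:count}.

\begin{lemma}\label{l:conv}
Let $0<z\le wR$. Then $\zeta(z)<\infty$ if $\kappa_R$ is defined and $z<\kappa_R$. The same is true if $2\le R<R_*$ and $z\le NR/K$.
\end{lemma}

\begin{proof}[Proof of proposition~\ref{p:sym}]
Part (b) follows from \eqref{e:zeta} and lemma~\ref{l:conv}. For (a) it remains to find $b$ as in lemma~\ref{l:div} with $\mathcal E(b)=\kappa_R$.

{\bf Step one}: $K\ge3$ and $R\ge R_*$.\\
Take $k=N$, which is allowed since $R_*\ge2N$. Put $b_j=1/K$ if $2j>R-R_*$, and $b_j=0$ otherwise. Then \eqref{e:E} equals \eqref{e:high}. Let $g(N,K)$ be the least number of general points at which no non-zero form of degree $K$ is singular. Placing some points in a hyperplane and the rest outside it gives $g(N,K)\le g(N-1,K)+g(N,K-1)$. We have $g(1,K)=1$, and $2g(N,3)\le R_*(N,3)$ by lemma~\ref{l:cubic}(iii) below. By \eqref{e:pascal} it follows that $2g\le R_*$, so lemma~\ref{l:div} applies.

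{\bf Step two}: $K=2$, or $K=3$ and $R\le R_*$.\\
Take $k=\min(N,\lfloor R/2\rfloor)$ and $b_j=1/2$ for $j\ge k$. For $1\le j<k$ put $b_j=0$ if $K=2$, and $b_j=1/3$ if $K=3$. Then
\[
\mathcal E(b)=\binom{N+1}2+\sum_{j=1}^n(R-2-2j)b_j=\kappa_R .
\]
An element of $U_b$ is $\rho_0^{K-2}q$, where the quadric $q$ vanishes on $\rho_0=\dots=\rho_{k-1}=0$. If it is singular at $k$ general points, then $q$ is singular along a complement of this subspace, and so $q=0$.

{\bf Step three}: Part (c).\\
Cover $(S^{N-1})^R$ by finitely many sets, on each of which some unit vector $\ell$ has $|\ell\cdot\phi^i|\ge c>0$ for all $i$. Contracting $\Phi$ with $\ell^{\otimes(K-d)}$ does not increase its norm. It gives a decomposition of degree $d$ with weights $\lambda_i(\ell\cdot\phi^i)^{K-d}$. So $G_R$ in degree $K$ is at most a constant times $G_R$ in degree $d$, which by (b) is finite for $R<R_*(N,d)$.

For $R=R_*(N,d)$ take $b=(0,1/d,\dots,1/d)$. The space $U_b$ is $\rho_0^{K-d}$ times the corresponding space in degree $d$. By the first two steps lemma~\ref{l:div} applies, with $\mathcal E(b)=NR/d$. Hence $G_R=\infty$ for all $w\ge N/d$. The case $d=2$ gives the last claim.
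\end{proof}

For generic tensors and $w=1$ a direct argument suffices.

\begin{proposition}\label{p:gen}
For generic tensors and $w=1$, we have $R_c=N^K-1$.
\end{proposition}
\begin{proof}
Write $\e^{-\|\Phi\|^2}=\mathbb E\,\e^{iP\cdot\Phi}$ with a Gaussian tensor $P$. Let $u\in\mathbb R^N$ be the contraction of $P$ with the last $K-1$ vectors of one term. Integrating over the weight and the first vector $\phi$ of that term gives $\sqrt{\pi/\epsilon}\int\e^{-(u\cdot\phi)^2/4\epsilon}\dd\phi$. This is at most $C/|u|$ and tends to $c/|u|$. So $G_R$ is finite exactly when $\mathbb E\,F(P)^R$ is, where $F(P)$ is the mean of $|u|^{-1}$ over the $K-1$ vectors. As $F$ is positive and homogeneous of degree $-1$, this requires $R<N_Q$. It remains to show that all moments of $F$ on the unit sphere are finite.

For $0<\gamma<1$ and a linear map $A$, the mean of $|A\phi|^{-\gamma}$ is at most $C\|A\|^{-\gamma}$. Applying this $K-1$ times shows that the probability $q_\delta(P)$ of $|u|\le\delta$ is at most $C\delta^\gamma$ for every unit $P$. The mean of $q_\delta$ over unit $P$ is at most $C\delta^N$, because $u$ is an orthogonal projection of $P$. Hence $\|q_\delta\|_{L^R}^R\le C\delta^{\gamma(R-1)+2}$, and the exponent exceeds $R$ for $\gamma$ near $1$. Since $F\le C\sum_{j\ge0}2^jq_{2^{-j}}$, Minkowski's inequality finishes the proof.
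\end{proof}

\section{Derivation of the convergence estimate}\label{s:count}
We prove lemma~\ref{l:conv} by counting the solutions of $\Phi=0$ in truncated power series. The main point is that only the boxes of lemma~\ref{l:div} matter in this count.

\subsection{Reduction to counting}
Let $p$ be a prime, $O=\Fp[[t]]$, and $\psi(\sum a_jt^j)=\exp(2\pi ia_{-1}/p)$. Let $\Lambda$ be the module of forms of degree $K$ over $O$. We normalise Haar measures so that $O^N$ and $\Lambda$ have measure one. For quantities depending on an integer $\sigma\ge0$, we write $X\lesssim Y$ if $X\le C_\sigma p^CY$ for all $p>C$. Here $C$ depends only on $N,K,R$, while $C_\sigma$ may also depend on $\sigma$. Put
\[
I(P)=\int_{O^N\setminus tO^N}\psi(P(\rho))\dd\rho,\qquad
m_R(\sigma)=p^{-N_Q\sigma}\int_{t^{-\sigma}\Lambda}|I(P)|^R\dd P .
\]

\begin{lemma}\label{l:transfer}
If $m_R(\sigma)\lesssim p^{-\kappa\sigma}$, then $\zeta(z)<\infty$ whenever $0<z\le wR$ and $z<\kappa$.
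\end{lemma}
\begin{proof}
Fix the signs in \eqref{e:rho}. Take a log resolution over $\mathbb R$ of the product of the ideals $(\Phi),(\rho^1),\dots,(\rho^R)$. Let $E$ be one of its divisors, with log discrepancy $A$, and put $\sigma=\ord_E\Phi$ and $e_i=\ord_E\rho^i$. By (F2), the complex arcs with $\ord\rho^i=ke_i$ and $\ord\Phi\ge k\sigma$ have codimension at most $kA$. By orthogonality of characters and H\"older's inequality, the same conditions define a subset of $O^{NR}$ of measure at most
\[
\prod_ip^{-Nke_i}\,m_R\big(k(\sigma-Ke_i)_+\big)^{1/R}.
\]
Let $p\to\infty$, using (F3), and then let $k\to\infty$. This gives
\[
A+(wK-N)\sum_ie_i\ \ge\ \sum_i\Big(wKe_i+\frac\kappa R(\sigma-Ke_i)_+\Big).
\]
Each term on the right is at least $z\sigma/R$. If $E$ does not lie over the origin, some $e_i$ is zero, and that term is strictly larger when $\sigma>0$. When $\sigma=0$ the left side is positive. So the left side exceeds $z\sigma$ for all such $E$. This is the condition for $\|\Phi\|^{-z}\prod|\rho^i|^{wK-N}$ to be locally integrable away from the origin.
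\end{proof}

We need two elementary tools. The first follows from Hensel's lemma.
\begin{itemize}
\item[(H)] Let $P_1,\dots,P_r\in\Lambda$, and suppose that no non-trivial combination of their reductions is singular at all of $x^1,\dots,x^k\in\Fp^N$. Let $\rho^j$ be uniform in $x^j+tO^N$, and let the $c_j$ be units. Then $(\sum_jc_jP_a(\rho^j))_a$ is uniform on a coset of $tO^r$. So its entries take prescribed values modulo $t^{\beta_a}$ with probability at most $p^{r-\sum(\beta_a)_+}$.
\end{itemize}
The second concerns lattices $L\subset O^N$. Each has a \emph{type} $b$, meaning that $L=\bigoplus t^{b_j}Oe_j$ for some basis $e_j$ of $O^N$. There are at most $Cp^{\mu(b)}$ lattices of type $b$~\cite[V.2]{Mac}. The forms that are integral on $L$ make up $\Lambda_L=\bigoplus_\alpha t^{-b\cdot\alpha}O\rho^\alpha$, in the coordinates dual to the $e_j$. This module has measure $p^{R_0|b|}$. For each $L$ we fix $g_L$ with $L=g_LO^N$.

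\subsection{Vectors in general position}
In this subsection $K\ge3$. Put $J=\lfloor R_*(N,3)/2\rfloor=\lfloor(N^2+N+4)/4\rfloor$. The next lemma is proved in appendix~\ref{a:cubic}.

\begin{lemma}\label{l:cubic}
There is a Zariski open set $\mathcal U\subset(\mathbb A^N)^J$, defined over $\mathbb Z$, with the following properties.
\begin{enumerate}
\item[(i)] $\mathcal U$ meets $W^J$ for every irreducible variety $W$ that spans $\mathbb C^N$.
\item[(ii)] Let $x\in\mathcal U(\Fp)$ and $c_i\in\Fp^\times$, and let $\rho^i,\tilde\rho^i$ be independent and uniform in $x^i+tO^N$. Then $\sum_ic_i\big((\rho^i)^{\otimes3}-(\tilde\rho^i)^{\otimes3}\big)\equiv0\bmod t^\sigma$ with probability $\lesssim p^{-\sigma\binom{N+2}3}$.
\item[(iii)] No non-zero complex cubic is singular at all the vectors of a general point of $\mathcal U$.
\end{enumerate}
\end{lemma}

Call a tuple of $T=J+(K-3)n$ vectors \emph{admissible} if any $N$ of them are independent and the first $J$ form a point of $\mathcal U$. Below, $f$ is any measurable function on $O^N$ with $|f|\le1$, and all estimates are uniform in $f$. For $x\in\Fp^N$, let $I_x(f,P)$ be the mean of $f\,\psi(P)$ over $x+tO^N$. Define
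\[
M_L(P)=\max_{(x^i)\text{ admissible}}\ \min_i\,|I_{x^i}(f\circ g_L,P\circ g_L)| .
\]
This function is at most one, and it is constant on cosets of $\Lambda_L$.

\begin{lemma}\label{l:broad}
For every form $P$,
\[
\Big|\int_{O^N}f\,\psi(P)\Big|\lesssim p^{-N_Q\sigma}+\max_{L:\ |b|<N_Q\sigma}p^{-|b|}M_L(P).
\]
\end{lemma}
\begin{proof}
There is a $C$ such that, for $p>C$, every subset of $\Fp^N$ without admissible tuples lies in a union of $C$ linear hyperplanes. Otherwise take an ultraproduct of counterexamples, and embed its field in $\mathbb C$. This gives a subset of $\mathbb C^N$ without admissible tuples that lies in no finite union of hyperplanes. Its Zariski closure has a spanning component $W$. Admissibility is an open condition, so $W^T$ contains no admissible tuple. But $W^T$ is irreducible, and by lemma~\ref{l:cubic}(i) each of the defining conditions holds somewhere on it, a contradiction.

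Let $S(L)=\int_Lf\,\psi(P)$, and consider the $x$ with
\[
p^{-|b|}|I_x(f\circ g_L,P\circ g_L)|\ge|S(L)|/2 .
\]
If they contain an admissible tuple, then $|S(L)|\le2p^{-|b|}M_L(P)$. If not, they lie in $C$ hyperplanes, and the points outside these hyperplanes contribute at most $|S(L)|/2$. Inclusion--exclusion then gives a proper sublattice $L'\subset L$ with $|S(L)|\le2^{C+1}|S(L')|$. Start from $O^N$ and iterate. Within $N_Q\sigma$ steps either the first case occurs, or $|b|\ge N_Q\sigma$ and hence $|S(L)|\le p^{-N_Q\sigma}$.
\end{proof}

\begin{lemma}\label{l:horace}
Let $c_i\in\Fp^\times$. For $N\ge2$, $K\ge3$ and an admissible tuple,
\begin{equation}\label{e:A}
\int_{t^{-\sigma}\Lambda}\min_i|I_{x^i}(f,c_iP)|^{R_*}\dd P\lesssim1 .
\end{equation}
For $N\ge1$, $K\ge4$ and a basis $x^0,\dots,x^n$ of $\Fp^N$,
\begin{equation}\label{e:B}
\int_{t^{-\sigma}\Lambda}\prod_j|I_{x^j}(f,c_jP)|^{R_0/N}\dd P\lesssim1 .
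\end{equation}
\end{lemma}
There are at most $p^{NT}$ admissible tuples, so \eqref{e:A} implies
\begin{equation}\label{e:ML}
\sum_{P\in t^{-\sigma}\Lambda_L/\Lambda_L}M_L(P)^{R_*}\lesssim1 .
\end{equation}
\begin{proof}
We use induction on $K$, and for fixed $K$ on $N$.

{\bf Step one}: The initial cases.\\
For $K=3$ the integrand of \eqref{e:A} is at most $\prod_{i\le J}|I_{x^i}(f,c_iP)|^2$. Expand the product, integrate over $P$, and apply lemma~\ref{l:cubic}(ii). For $N=1$ the integrand of \eqref{e:B} is at most $|I_{x^0}(f,c_0P)|^2$, and (H) applies in the same way.

{\bf Step two}: \eqref{e:A} for $(N,K-1)$ and \eqref{e:B} for $(n,K)$ imply \eqref{e:A} for $(N,K)$.\\
Write $\rho=(y,z)$ with $y\in O^n$, so that the last $n$ vectors of the tuple are $(e_j,0)$. For $h\in tO^n$ put $P_h(y)=P(y,h\cdot y)$ and $f_h(y)=f(y,h\cdot y)$. If $y^j\in e_j+tO^n$, then $h\mapsto(h\cdot y^j)_j$ is a measure-preserving bijection of $tO^n$. So $\prod_jI_{(e_j,0)}(f,c_jP)$ is the mean over $h$ of $\prod_jI_{e_j}(f_h,c_jP_h)$. By \eqref{e:pascal} and Jensen's inequality, it suffices to bound, for each $h$,
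\[
\int_{t^{-\sigma}\Lambda}\prod_j|I_{e_j}(f_h,c_jP_h)|^{R_0(n,K)/n}\min_{i\le T-n}|I_{x^i}(f,c_iP)|^{R_*(N,K-1)}\dd P .
\]
Put $\ell=z-h\cdot y$ and $P=P_h+\ell P'$. This is a unimodular change of the coefficients. For $i\le T-n$ the number $a_i=z(x^i)$ is non-zero. The substitution $\rho'=(\ell(\rho)/a_i)^{1/(K-1)}\rho$ is a measure-preserving bijection of $x^i+tO^N$, with inverse $\rho=(\ell(\rho')/a_i)^{-1/K}\rho'$. It turns $\ell(\rho)P'(\rho)$ into $a_iP'(\rho')$. Absorb the factor $\psi(c_iP_h)$ into $f$ on this coset. The integral over $P'$ is then $\lesssim1$ by \eqref{e:A}, uniformly in $P_h$. The remaining integral over $P_h$ is $\lesssim1$ by \eqref{e:B}.

{\bf Step three}: \eqref{e:A} implies \eqref{e:B} for the same $(N,K)$ if $K\ge4$.\\
Write $a_j=|I_{x^j}(f,c_jP)|$. We claim that the mean of $\prod a_j^2$ over any coset of $\Lambda_L$ is $\lesssim p^{-KN|b|}$. Start from coordinates adapted to $L$. They stay adapted when we add to $\rho_i$ multiples of $\rho_k$ with $k>i$. So after renumbering the $x^j$ we may assume that, modulo $t$, $\rho_i(x^j)=0$ for $j>i$ and $\rho_i(x^i)\ne0$. In the coordinates $\xi$ dual to the $x^j$, the $N^2$ forms $\rho_j^{K-1}\rho_i$ then have the distinct lexicographic leading monomials $\xi_j^{K-1}\xi_i$. Hence no non-trivial combination of them is singular at all the $x^j$. Their weights $(K-1)b_j+b_i$ add up to $KN|b|$. Expanding $\prod a_j^2$ and using (H) proves the claim.

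The integrand of \eqref{e:B} is at most $\sum_ia_i^{R_*}\prod_ja_j^{n/N}$. Bound $a_i$ by lemma~\ref{l:broad}, applied to the restriction of $f$ to $x^i+tO^N$. The error term contributes $\lesssim1$. For each $L$, integrate over the cosets of $\Lambda_L$. By the claim and Jensen's inequality, the mean of $\prod a_j^{n/N}$ on a coset is $\lesssim p^{-Kn|b|/2}$. By \eqref{e:ML}, the lattices of type $b$ contribute
\[
\lesssim p^{\mu(b)-R_*|b|+R_0|b|-Kn|b|/2}\le p^{(2-K/2)n|b|}\le1,
\]
since $\mu(b)\le n|b|$. The number of types does not depend on $p$.
\end{proof}

\subsection{The moments}
\begin{proof}[Proof of lemma~\ref{l:conv}]
By lemma~\ref{l:transfer} it is enough to bound $m_R(\sigma)$.

{\bf Step one}: $K\ge3$ and $R\ge R_*$.\\
Apply lemma~\ref{l:broad} to the indicator function of $O^N\setminus tO^N$. Only lattices with $b_0=0$ contribute. A coset of $\Lambda_L$ meets $t^{-\sigma}\Lambda$ in measure at most $p^{\sum_\alpha\min(b\cdot\alpha,\sigma)}$. So \eqref{e:ML} gives
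\[
m_R(\sigma)\lesssim p^{-N_Q\sigma}+\max_{b_0=0}p^{-\sigma\mathcal E(b/\sigma)} .
\]
We must show that $\mathcal E\ge\kappa_R$. Put $r=R-R_*$ and $\omega_{ij}=\min(1,(i+j-n-r/2)_+)$ for $1\le i,j\le n$. This matrix is symmetric, with row sums $(i-r/2)_+$. The monomials $\rho_i^{K-1}\rho_j$ are distinct, so
\[
\sum_\alpha(b\cdot\alpha-1)_+\ge\frac2K\sum_{i,j}\omega_{ij}\big((K-1)b_i+b_j-1\big)=\sum_{j=1}^n(2j-r)_+\Big(b_j-\frac1K\Big).
\]
Inserting this in \eqref{e:E} gives $\mathcal E(b)\ge\kappa_R+\sum_j(r-2j)_+b_j\ge\kappa_R$.

{\bf Step two}: $K\le3$ and $R=2k$ with $1\le k\le N$.\\
Now $m_R(\sigma)$ is the measure of the set of $\rho^0,\dots,\rho^{2k-1}\in O^N\setminus tO^N$ with $\sum\pm(\rho^i)^{\otimes K}\equiv0\bmod t^\sigma$, half of the signs being negative. Given such vectors, choose an integral linear form $\ell$ that is a unit on each, and put $v^i=\rho^i/\ell(\rho^i)$. Apply Gaussian elimination to the differences $v^i-v^0$, always taking a pivot of lowest order. Outside a null set, and after renumbering, this gives a basis $e_0=v^0$, $e_1,\dots,e_n\in\ker\ell$ of $O^N$ and a type
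\[
0=b_0\le b_1\le\dots\le b_{k-1}=\dots=b_n
\]
with two properties. All $2k$ vectors lie in $L=\bigoplus t^{b_j}Oe_j$. And in the corresponding coordinates $y_j$ of $L$, for $j<k$, the reduction $x^j$ of $v^j$ has $y_0=y_j=1$ and $y_i=0$ for $i>j$.

For $1\le j<k$, the vectors $x^j-x^a$ with $0\le a<j$ are a basis of the space with coordinates $y_1,\dots,y_j$. By elimination there are linear forms $z_{ij}$ in $y_1,\dots,y_i$, for $1\le i\le j$, whose matrix of values on this basis, suitably ordered, is triangular and invertible. Consider the forms
\[
y_0^{K-2}y_iy_j\quad(0\le i\le j\le n,\ i<k),\qquad z_{ij}^2y_j\quad(1\le i\le j<k),
\]
the second family being present only for $K=3$. Suppose that a combination $y_0^{K-2}q+P'$ of them is singular at $x^0,\dots,x^{k-1}$. A cubic vanishes on the line through two singular points, so $P'(x^j-x^a)=0$ for all $a<j$. Induction on $j$ gives $P'=0$. Then $q$ is singular at each $x^j$. It therefore involves only $y_k,\dots,y_n$, and so it is zero.

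Group the solutions by the numbering, by $L$, and by the classes of $\rho^0,\dots,\rho^{k-1}$ in $L/tL$. For each group use the forms obtained from one of its members. On every solution in the group, the signed sums of these forms vanish modulo $t^{\sigma-b_i-b_j}$ and $t^{\sigma-2b_i-b_j}$ respectively. By (H), applied to the first $k$ vectors, the type $b$ contributes $\lesssim p^{-\eta}$, where
\[
\eta=2k|b|-\mu(b)+\sum_{i\le j,\ i<k}(\sigma-b_i-b_j)+\sum_{1\le i\le j<k}\omega_{ij}(\sigma-2b_i-b_j).
\]
Here any $\omega_{ij}\in[0,1]$ may be used if $K=3$, and $\omega=0$ if $K=2$. Since $\mu(b)\le(k-1)|b|$, the types with $|b|\ge N_Q\sigma$ together contribute $\lesssim p^{-N_Q\sigma}$ even without the congruences.

In the first three terms of $\eta$, the coefficient of $b_j$ is $2(k-1-j)$ for $1\le j<k$. For $j\ge k$ it is $k+n-2j$, and these terms cancel because those $b_j$ are equal. For $K=2$ we get $\eta\ge\sigma\big(kN-\binom k2\big)=\sigma\kappa_{2k}$.

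For $K=3$, let $\omega_{ij}=0$ unless $i\le2(k-1-j)$. In that range put $\omega_{ij}=1$ for $i<j$, and put $\omega_{ii}=2/3$ for odd $i$ and $\omega_{ii}=1/3$ for even $i$. If $i\le2(k-1-i)$, the total weight of $-b_i$ in the last sum is
\[
(i-1)+2\big(k-1-i-\lceil i/2\rceil\big)+3\omega_{ii}=2(k-1-i).
\]
Otherwise $i$ occurs only as a second index, again $2(k-1-i)$ times. So $b$ drops out, and $\eta=\sigma\big(kN-\binom k2+\frac{(k-1)(k-2)}3\big)=\sigma\kappa_{2k}$.

{\bf Step three}: Interpolation.\\
By H\"older's inequality, $m_R(\sigma)$ is log-convex in $R$. For $K\le3$, $\kappa_R$ is linear between consecutive even integers up to $2N$. Beyond $2N$ it is constant if $K=2$, and linear up to $R_*$ if $K=3$. Since also $|I|\le1$, we have $m_R(\sigma)\lesssim p^{-\kappa_R\sigma}$ wherever $\kappa_R$ is defined.

Finally, let $2\le R<R_*$, so that $K\ge3$. By (H), applied at one point $x$ to the forms $\ell^{K-1}\rho_i$ with $\ell(x)\ne0$, we have $m_2(\sigma)\lesssim p^{-N\sigma}$. As $N>2N/K$ and $\kappa_{R_*}=NR_*/K$, interpolation gives $m_R(\sigma)\lesssim p^{-\kappa\sigma}$ for some $\kappa>NR/K$.
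\end{proof}

\section{Comparison with the numerical results}\label{s:num}
The first and third lines of \eqref{e:summary} are proposition~\ref{p:sym}(c) with $d=K$ and $d=N$. For the second line, let $K<N$. Then $N_Q-R_0=N_Q(N-K)/N\ge n$. Indeed, this quantity equals $(N+1)(N-2)/2$ for $K=2$, and it is at least $(N+1)(N+2)/6$ for $K\ge3$. So \eqref{e:high} gives $\kappa_{N_Q-1}\ge N_Q-1/K$ and $\kappa_{N_Q}=N_Q$, as required.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|cccc|ccc|}
\hline
$K$&\multicolumn{4}{c|}{2}&\multicolumn{4}{c|}{3}&\multicolumn{3}{c|}{4}\\
$N$&2&3&4&5&2&3&4&5&2&3&4\\
\hline
estimate in~\cite{OS}&1&6&10&15&1&10&20&35&1&15&35\\
exact $R_c$&1&5&9&14&1&7&19&34&1&7&31\\
\hline
\end{tabular}
\caption{The critical rank for symmetric tensors and $w=1$.}\label{t:rc}
\end{table}

Table~\ref{t:rc} compares these values with the Monte Carlo estimates. For $K<N$ and $R=N_Q$ we have $s=R$, so the divergence is only a power of $\log\epsilon$, which is hard to see numerically. The exception observed at $N=2$ is the first case of a general effect: $R_c$ stops growing with $K$ once $K\ge N$.

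For symmetric tensors, proposition~\ref{p:sym}(a) shows that the conjecture of~\cite{OS} holds in the corrected form $R_c=\lceil N_Q/w\rceil-1$ when $w\le N_Q/(R_0+N)$. At $w=N/K$ the conjectured value is too large by exactly $N$.

For the matrix model of the CTM we find $R_c=(N^2+N+2)/2$. At the next rank the divergence is a power of $\log\epsilon$. A power of $\epsilon$ first appears at
\[
R=R_*+1=\tfrac12(N+1)(N+2)-N+2 .
\]
This is the value that was fitted to the simulated transition point in~\cite{OSphases}.

It was suggested in~\cite{OS} that $\mathcal Z_R/\mathcal C_R$ stays finite beyond $R_c$ and keeps its form. By proposition~\ref{p:formula} it always has a finite limit. This limit behaves as $\Delta^{(N_Q-s)/2}$ for small $\Delta$, so it keeps its form exactly when $s=wR$.

\section{Conclusions and discussions}\label{s:end}
The hypergeometric law for the normalised average volume holds at every rank, and the rank enters it only through $s$. For symmetric tensors of degree three, the case relevant to the CTM, both $s$ and the critical rank are now known for every $N$ and $w$.

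Some cases are not settled here. For symmetric tensors with $K\ge4$, we have not found $R_c$ when $N/K<w<N/2$ and $N/w$ is not an integer. For generic tensors we have found it only for $w=1$. We have also not computed the power $\nu$ of the logarithm beyond $R_c$, or the value of $G_R$ when it is finite.

\appendix
\section{The lemma on cubic forms}\label{a:cubic}
\begin{proof}[Proof of lemma~\ref{l:cubic}]
Let $S$ be the space of complex cubic forms, of dimension $m=N^2+\binom N3$. Let $\mathfrak a$ be the ideal on $X=(\mathbb C^N)^J\times S$ generated by the components of $\nabla P(y^1),\dots,\nabla P(y^J)$. The locus where its log canonical threshold is less than $m$ is closed, defined over $\mathbb Q$, and stable under scaling $P$. Let $\mathcal U$ be the set of $y$ for which $(y,0)$ is outside this locus, and fix a model of $\mathcal U$ over $\mathbb Z$. The threshold is then at least $m$ on $\mathcal U\times S$.

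{\bf Step one}: Properties (ii) and (iii).\\
By (F2), the solutions $(y,P)$ of $\nabla P(y^i)=0$ over $\mathbb C[t]/t^\sigma$ with $y(0)\in\mathcal U$ have dimension at most $\sigma JN$. For $\sigma=1$ this gives (iii), since $\mathcal U$ is non-empty by (i).

For (ii) put $\rho^i=y^i+h^i$ and $\tilde\rho^i=y^i-h^i$. Fix complex $x\in\mathcal U$ and $c_i\neq0$. Let $X_\epsilon$ be the scheme of $(y,h)$ modulo $t^\sigma$ with $y(0)=x$, $h(0)=0$ and
\[
\sum_ic_i\big(h^i\cdot\nabla P(y^i)+\epsilon^2P(h^i)\big)\equiv0\quad\text{for all }P\in S .
\]
The congruence in (ii) defines $X_1$, and $X_\epsilon\cong X_1$ for $\epsilon\ne0$. Rescaling $t$ contracts each $X_\epsilon$ to the constant solution. So $\dim X_1\le\dim X_0$, by semicontinuity of the local fibre dimension. For fixed $y$ the equations of $X_0$ are linear in $h$, and the transposed system is $\nabla P(y^i)\equiv0$. The two kernels differ in dimension by $\sigma(JN-m)$. Hence $\dim X_1\le\sigma(2JN-m)$. Applying (F3) to the total family over all $x$ and $c$ gives (ii).

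{\bf Step two}: A symmetric divisor.\\
Suppose that (i) fails for $W$. Then the threshold is less than $m$ along the irreducible set $Z=W^J\times\{0\}$. We use the standard tie-breaking argument, in equivariant form, to find a divisor that is fixed by all permutations of the $y^i$.

Take a permutation-equivariant log resolution $\pi:Y\to X$ as in (F1). The zero set of $\mathfrak a$ has codimension at least two, so all the divisors $E_a$ of the resolution are exceptional. Distinct divisors in one orbit come from different components of one smooth centre, so they are disjoint. Remove from $X$ the images $\pi(E_a)$ that do not contain $Z$. Write $A_a=A(E_a)$ and $v_a=\ord_{E_a}\mathfrak a$. Choose small invariant rational $\theta_a>0$ such that $-\sum\theta_aE_a$ is $\pi$-ample. After perturbing them, $\gamma=\min_a(A_a-\theta_a)/v_a$ is attained on a single orbit. On that orbit $A_a/v_a$ is minimal, and so less than $m$. Put
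\[
B=\sum_a(\gamma v_a+\theta_a-A_a+1)E_a .
\]
Then $-(K_Y+B)$ is $\pi$-ample, and the components of $B$ with coefficient at least one are the members of this orbit. Each of them meets the fibre over a point of $Z$. By (F4), the orbit is a single divisor $E$.

Thus $E$ is invariant, its image contains $Z$, and $A(E)<m\sigma$ with $\sigma=\ord_E\mathfrak a$. We will show that $A(E)\ge m\sigma$.

{\bf Step three}: The Hessians.\\
Let $\mathcal O$ be the local ring of $E$, with uniformiser $t$ and residue field $\Bbbk$. Since $W$ spans, any $N$ of the $y^i$ form a basis of $\mathcal O^N$. Let $H_j$ be the Hessian of $P$ at $y^j$. For $0\le\tau<\sigma$, let $\mathcal N_j\subset\Bbbk^N$ be the reduction of $\{u:H_ju\equiv0\bmod t^{\tau+1}\}$. Its codimension $r=r(\tau)$ is the number of elementary divisors of $H_j$ of order at most $\tau$. By symmetry, $r$ does not depend on $j$. Since $H_jy^j=2\nabla P(y^j)$, we have $y^j\in\mathcal N_j$ and $r<N$. Some $r$ of the other $y^i$ form a basis modulo $\mathcal N_j$, so by symmetry any $r$ of them do.

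Use coordinates $\xi_1,\dots,\xi_N$ dual to $y^1,\dots,y^N$. Let $F_\tau$ be the space of cubics $C$ over $\Bbbk$ that contain only squarefree monomials, and for which $\partial_jC$ vanishes on $\mathcal N_j$ for every $j\le N$. We claim that such a $C$ is zero if it has no monomial with two or more indices at most $r$.

First let $j\le r$. The quadric $\partial_jC$ involves only $\xi_{r+1},\dots,\xi_N$, so it vanishes on the hyperplane $\mathcal N_j+\langle y^1,\dots,y^r\rangle$. Hence $\partial_jC=\ell\ell'$, where $\ell$ defines this hyperplane and $\ell'$ involves only $\xi_{r+1},\dots,\xi_N$. For $r<i\le N$ we have $\ell(y^i)\ne0$, while $\partial_jC(y^i)=0$ because $C$ is squarefree. So $\ell'=0$. Thus $C$ does not involve $\xi_1,\dots,\xi_r$. For $j>r$, the quadric $\partial_jC$ then vanishes on $\mathcal N_j+\langle y^1,\dots,y^r\rangle=\Bbbk^N$. This proves the claim. It follows that
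\begin{equation}\label{e:F}
\dim F_\tau\le\binom r3+\binom r2(N-r)=\frac{r(2r-2)(3N-2r-2)}{12}\le(J-N)r .
\end{equation}
For the last inequality, note that the fraction is at most $r(3N-4)^2/48$. For $N\ge4$ we have $(3N-4)^2/48\le(N-1)(N-2)/4\le J-N$. For $N=3$ we have $J-N=1$, and for $N=2$ the fraction is zero.

{\bf Step four}: The log discrepancy.\\
Consider the $\mathbb C$-derivations $D$ of $\mathcal O$ with $Dt\in t\mathcal O$. They preserve every ideal $t^\tau\mathcal O$. Evaluating them on coordinates of $X$ gives a submodule of $\mathcal O^{\dim X}$ whose determinant is $t$ times the Jacobian of $\pi$. Its colength is therefore $A(E)$. We take coordinates in four blocks. The colength is the sum, over the blocks, of the colength of the values of those $D$ that kill all earlier blocks.
\begin{enumerate}
\item The vectors $y^1,\dots,y^N$. These contribute at least zero.
\item The $N^2$ coefficients of $\xi_j^2\xi_i$ in $P$. They lie in $t^\sigma\mathcal O$, so they contribute at least $N^2\sigma$.
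\item The squarefree coefficients of $P$. Suppose that $D$ kills the first two blocks and $DP=t^\tau C$, with $\tau<\sigma$ and $C$ integral. If $H_ju\equiv0\bmod t^{\tau+1}$, applying $D$ to $u^TH_ju$ gives $u^T(DH_j)u\equiv0\bmod t^{\tau+1}$. So the reduction of $C$ lies in $F_\tau$. This block contributes at least $\sum_{\tau<\sigma}\big(\binom N3-\dim F_\tau\big)$.
\item The vectors $y^i$ with $i>N$. Now $DP=0$, so $H_iDy^i=D(\nabla P(y^i))\equiv0\bmod t^\sigma$. This block contributes at least $(J-N)\sum_{\tau<\sigma}r(\tau)$.
\end{enumerate}
By \eqref{e:F} the total is at least $m\sigma$. This contradiction proves (i).
\end{proof}

\section{Necessary results}\label{a:facts}
\begin{itemize}
\item[(F1)] In characteristic zero, a non-zero ideal $\mathfrak a$ on a smooth variety $X$ has a log resolution $Y\to X$ by blow-ups of smooth centres lying over its zero set. It can be chosen equivariant under a finite group preserving $\mathfrak a$~\cite[Ch.~3]{Kol}. The log discrepancy of a divisor is $A(E)=1+\ord_EK_{Y/X}$. The log canonical threshold at a point is the minimum of $A(E)/\ord_E\mathfrak a$ over the divisors whose image contains that point.
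\item[(F2)] The arcs that meet a divisor $E$ of a log resolution with order $k$, and meet no other, map onto a cylinder of codimension $kA(E)$ in the arc space of $X$. If the threshold is at least $m$ everywhere, the solutions of $\mathfrak a=0$ over $\mathbb C[t]/t^\sigma$ have codimension at least $m\sigma$~\cite[Theorem~2.1, Corollary~B]{ELM}.
\item[(F3)] Let $Y$ be a scheme of finite type over $\mathbb Z$. Then $\#Y(\Fp)=O(p^d)$ as $p\to\infty$ if and only if $\dim Y_{\mathbb C}\le d$~\cite[Ch.~1]{Ser}.
\item[(F4)] Let $\pi:Y\to X$ be a proper birational map of smooth varieties. Let $B$ be a $\mathbb Q$-divisor with simple normal crossings, such that $\pi_*B$ is effective and $-(K_Y+B)$ is $\pi$-nef. Then the union of the components with coefficient at least one is connected near every fibre~\cite[Theorem~5.48]{KM}.
\item[(F5)] Let $F\ge0$ be analytic and non-zero almost everywhere on a compact semianalytic domain where it has a zero. Let the measure be finite, with density a product of powers of absolute values of non-zero analytic functions. Then the volume of $\{F\le u\}$ is asymptotic to $c\,u^\theta|\log u|^\nu$, with $c,\theta>0$ and an integer $\nu\ge0$. This follows by making $F$ and the density monomial through resolution of singularities~\cite[Chs.~4 and~7]{Wat}; the resulting monomial integrals are evaluated in the same way for real exponents.
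\end{itemize}

\begin{thebibliography}{99}
\bibitem{KOS} T.~Kawano, D.~Obster, N.~Sasakura, Canonical tensor model through data analysis: Dimensions, topologies, and geometries, Phys. Rev. D 97 (2018) 124061.
\bibitem{OS} D.~Obster, N.~Sasakura, Counting tensor rank decompositions, arXiv:2107.10237.
\bibitem{LS} L.~Lionni, N.~Sasakura, A random matrix model with non-pairwise contracted indices, PTEP 2019, 073A01.
\bibitem{ST} N.~Sasakura, S.~Takeuchi, Numerical and analytical analyses of a matrix model with non-pairwise contracted indices, Eur. Phys. J. C 80 (2020) 118.
\bibitem{OSphases} D.~Obster, N.~Sasakura, Phases of a matrix model with non-pairwise index contractions, PTEP 2020, 073B06.
\bibitem{Wat} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.
\bibitem{AW} M.~Aoyagi, S.~Watanabe, Stochastic complexities of reduced rank regression in Bayesian estimation, Neural Networks 18 (2005) 924--933.
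\bibitem{YW} N.~Yoshida, S.~Watanabe, Upper bound of real log canonical threshold of tensor decomposition and its application to Bayesian inference, arXiv:2303.05731.
\bibitem{Sca} L.~Scala, Singularities of the isospectral Hilbert scheme, arXiv:1510.03071.
\bibitem{ACK} G.~I.~Arkhipov, A.~A.~Karatsuba, V.~N.~Chubarikov, Trigonometric integrals, Math. USSR-Izv. 15 (1980) 211--239.
\bibitem{Moc} G.~Mockenhaupt, \emph{Bounds in Lebesgue spaces of oscillatory integral operators}, Habilitationsschrift, Universit\"at Siegen, 1996.
\bibitem{BGZZ} S.~Basu, S.~Guo, R.~Zhang, P.~Zorin-Kranich, A stationary set method for estimating oscillatory integrals, J. Eur. Math. Soc. 28 (2026) 2067--2100.
\bibitem{BS} C.~Bi, R.~Sun, $L^p$ integrability of functions with Fourier support on high codimension manifolds, arXiv:2610.39739.
\bibitem{BG} J.~Bourgain, L.~Guth, Bounds on oscillatory integral operators based on multilinear estimates, Geom. Funct. Anal. 21 (2011) 1239--1295.
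\bibitem{AH} J.~Alexander, A.~Hirschowitz, Polynomial interpolation in several variables, J. Algebraic Geom. 4 (1995) 201--222.
\bibitem{ELM} L.~Ein, R.~Lazarsfeld, M.~Musta\c{t}\u{a}, Contact loci in arc spaces, Compos. Math. 140 (2004) 1229--1244.
\bibitem{Mac} I.~G.~Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{Kol} J.~Koll\'ar, \emph{Lectures on Resolution of Singularities}, Princeton University Press, 2007.
\bibitem{Ser} J.-P.~Serre, \emph{Lectures on $N_X(p)$}, CRC Press, 2012.
\bibitem{KM} J.~Koll\'ar, S.~Mori, \emph{Birational Geometry of Algebraic Varieties}, Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
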